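# One Risk Level or All of Them: Minimax Rates in Differentially Private Distributionally Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust learning requires a choice of risk measure, which is often made after comparing the resulting models. This paper determines the minimax population excess risk under differential privacy, both for one risk measure and for a single release serving many. The losses are bounded, convex and Lipschitz in dimension $d$, and $n_\varepsilon=\varepsilon n/\sqrt d$.

For any one law-invariant coherent risk measure, privacy costs $\widetilde\Theta(\varphi(1/n_\varepsilon))$, where $\varphi(t)$ is the risk of a Bernoulli$(t)$ loss. This covers $\chi^2$, Cressie–Read and Kullback–Leibler ambiguity sets. Families behave differently once $d\gtrsim\log n$. Serving all conditional value-at-risk levels in $[\tau,1]$, for $\tau\le1/2$, has rate
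$$\widetilde\Theta\big(\min\{1,\ (n\tau)^{-1/2}+(n_\varepsilon\tau)^{-4/5}\}\big).$$
Serving all spectral risks with density ratio at most two has rate $\Theta(1/\log^2 n_\varepsilon)$ when $n_\varepsilon$ is at least polylogarithmic. More generally, a family of such risks can be served with polynomially many records exactly when its packing numbers grow polynomially.

**Asymptotic notation.** The letters $c,C,C_0$ denote positive universal constants. A tilde on $O$ or $\Theta$ suppresses powers of $\log(n/\delta)$. Throughout, $n\ge2$, $\varepsilon\in(0,1]$, $0<\delta\le1/(1000n)$, and $L=\lceil\log_2 n\rceil$.

## 1 Introduction

Distributionally robust optimization (DRO) minimizes the largest expected loss over a set of reweightings of the population. The usual choices, such as conditional value-at-risk (CVaR) and divergence balls, are law-invariant coherent risk measures. The right degree of robustness is rarely known in advance. Someone holding sensitive data may therefore want to publish a model for each degree and leave the choice to others.

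Two questions arise. How accurately can one robust model be learned privately? How much more does the whole collection cost?

An *instance* consists of a closed convex subset $W$ of the Euclidean unit ball in $\mathbb R^d$, a loss $\ell(w;z)\in[0,1]$ that is convex and $1$-Lipschitz in $w$, and a distribution $P$. For a risk measure $\rho$, write $\rho_P(w)=\rho(\ell(w;Z))$ with $Z\sim P$. A learner for a family $\mathcal R$ receives $n$ independent records and releases a model $w_\rho$ for every $\rho\in\mathcal R$. The entire release must be $(\varepsilon,\delta)$-differentially private. The object of study is
$$
\mathfrak M(\mathcal R)=\sup_{W,\ell}\ \inf_{\mathcal A}\ \sup_P\ \mathbb E\sup_{\rho\in\mathcal R}\Big[\rho_P(w_\rho)-\min_{w\in W}\rho_P(w)\Big].
$$

**Main message.** Put $n_\varepsilon=\varepsilon n/\sqrt d$. With density ratios bounded by two, the error caused by privacy is
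$$
\underbrace{n_\varepsilon^{-1}}_{\text{one risk measure}},\qquad
\underbrace{n_\varepsilon^{-4/5}}_{\text{all CVaR levels}},\qquad
\underbrace{(\log n_\varepsilon)^{-2}}_{\text{all spectral risks}} .
$$
All these objectives are computed from the same loss, and neighboring ones are almost identical. Even so, in the worst case the best strategy is to divide the privacy budget among separately trained models.

**Where the exponent $4/5$ comes from.** At accuracy $\alpha$, a one-parameter family of convex problems can need $K\asymp\alpha^{-1/2}$ different solutions. The lower bound places an independent $d$-dimensional learning problem at each of them. An $\alpha$ fraction of the records carries the data for all $K$ problems. Solving them privately requires $\varepsilon\alpha n\gtrsim\sqrt{Kd}$, which gives $\alpha\gtrsim n_\varepsilon^{-4/5}$.

### 1.1 Contributions

1. The private population rate is determined for every law-invariant coherent risk measure, with no bound on its density ratios (Theorem 4.5). The upper and lower bounds differ by a constant in the error and a polylogarithmic factor in the sample size.
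2. An embedding theorem converts $K$ risk measures with conflicting preferences into $K$ independent private learning problems on the same records (Theorem 5.2).
3. The rate for the full CVaR curve is determined up to logarithms in all of $n,d,\varepsilon,\tau$ (Theorem 6.4).
4. The families of bounded spectral risks with polynomial private sample complexity are characterized (Corollary 7.2). For the family of all such risks, the rate is found up to constants (Theorem 7.3).

| Family | Minimax excess risk, capped at one |
|---|---|
| CVaR at level $\tau$ | $\widetilde\Theta\big((n\tau)^{-1/2}+(n_\varepsilon\tau)^{-1}\big)$ |
| One $\chi^2$ ball | $\widetilde\Theta(n_\varepsilon^{-1/2})$ |
| One Cressie–Read ball of order $a>1$ | $\widetilde\Theta\big(n^{-1/2}+n_\varepsilon^{-(a-1)/a}\big)$ |
| One Kullback–Leibler ball | $\Theta(1/\log n_\varepsilon)$ |
| All CVaR levels in $[\tau,1]$, $\tau\le1/2$ | $\widetilde\Theta\big((n\tau)^{-1/2}+(n_\varepsilon\tau)^{-4/5}\big)$ |
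| All spectral risks with density ratio $\le2$ | $\Theta(1/\log^2n_\varepsilon)$ |

**Parameter regimes.** In the divergence rows, the radius and order are fixed, and constants may depend on them. The last two rows assume $d\ge C\log n$. The two logarithmic rates assume $n_\varepsilon\ge\log^C(n/\delta)$. The results concern sample complexity, and no running-time bound is claimed.

### 1.2 Related work

**Robust and risk-sensitive learning.** Duchi and Namkoong (2021) prove nonprivate upper and lower bounds for divergence balls. Levy et al. (2020) give dimension-free algorithms for CVaR and $\chi^2$ objectives, and Li (2026) studies estimation for general divergences. Leqi et al. (2022) show that uniform convergence can hold over large families of risks at once.

**Private convex and robust optimization.** Optimal rates for the mean loss are due to Bassily et al. (2014, 2019). Mansouri (2026) treats one CVaR level. For convex losses, that paper obtains the privacy term $1/(n_\varepsilon\tau)$ and places the statistical term between $1/\sqrt{n\tau}$ and $1/(\tau\sqrt n)$. Its lower bounds put the informative records in a rare tail, as the ones below do. Xu et al. (2026) give private algorithms for nonconvex DRO.

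Section 3 builds on the localization scheme of Feldman et al. (2020), in the entropy-regularized minimax form that Zhou and Bassily (2024) developed for worst-group risk.

**Many objectives and solution paths.** Selecting one of many private candidates is inexpensive (Liu and Talwar, 2019), but the others are not released. Ullman (2015) answers exponentially many convex minimization queries, with a sample size that grows with the logarithm of the size of the data universe. Those queries may use unrelated losses, whereas the lower bounds here use a single loss. Nonprivate solution paths with $O(\alpha^{-1/2})$ pieces appear in Mairal and Yu (2012) and Giesen et al. (2012).

**Lower-bound tools.** The proofs use fingerprinting (Bun et al., 2014; Dwork et al., 2015) and a maximum over nearly orthogonal directions (Feldman, 2016). Embedding many problems in one release also underlies the continual-observation lower bounds of Jain et al. (2023).

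## 2 Preliminaries

### 2.1 Differential privacy

An algorithm is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\mathbb P(\mathcal A(S')\in E)+\delta$ for all events $E$ and all samples $S,S'$ differing in one record.

The upper bounds use $\zeta$-zero-concentrated privacy ($\zeta$-zCDP), through the following facts (Bun and Steinke, 2016).

- Adding $N(0,\Delta^2I/(2\zeta))$ to a statistic of Euclidean sensitivity $\Delta$ is $\zeta$-zCDP.
- The parameters add under adaptive composition. For mechanisms that read disjoint fixed blocks of the sample, only the largest parameter is paid.
- With $\zeta_0=\varepsilon^2/(16\log(1/\delta))$, every $\zeta_0$-zCDP algorithm is $(\varepsilon,\delta)$-DP.

### 2.2 Risk measures

For $\tau\in(0,1]$, let $\operatorname{CVaR}_\tau(X)=\min_\eta\{\eta+\tau^{-1}\mathbb E(X-\eta)_+\}$ (Rockafellar and Uryasev, 2000). Every law-invariant coherent risk measure on the bounded variables of an atomless probability space has the form
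$$
\rho(X)=\sup_{\mu\in\mathcal M}\int\operatorname{CVaR}_\tau(X)\,\mu(d\tau),
$$
where $\mathcal M$ is a set of probability measures on $(0,1]$ (Kusuoka, 2001; Jouini et al., 2006). This representation serves as the definition here. For $X\in[0,1]$ it reads
$$
\rho(X)=\sup_{\mu\in\mathcal M}\int_0^1g_\mu(\mathbb P(X>x))\,dx,\qquad g_\mu(s)=\int\min\{1,s/\tau\}\,\mu(d\tau). \tag{1}
$$
Each *distortion* $g_\mu$ is concave and nondecreasing, with $g_\mu(0)=0$ and $g_\mu(s)=1$ for $s\ge1$. Define
$$
\varphi(t)=\sup_{\mu\in\mathcal M}g_\mu(t),\qquad r(n)=\sup_{0<t\le1}\varphi(t)\min\{1,(nt)^{-1/2}\}.
$$
For $t\le1$, the *profile* $\varphi(t)$ is the risk of a Bernoulli$(t)$ variable. For $A\ge1$,
$$
\varphi(At)\le A\varphi(t),\qquad r(n/A)\le\sqrt A\,r(n). \tag{2}
$$

A risk measure is *spectral* if $\mathcal M$ is a singleton. Its *spectrum* $q=g'$ is a nonincreasing probability density on $(0,1)$. Let $U$ be uniform on $(0,1)$. The rearrangement inequality gives
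$$
\rho(X)\ge\mathbb E[q(U)X], \tag{3}
$$
with equality if $X$ is a nonincreasing function of $U$. If $q\le\Lambda$ and $X\ge0$, then $\rho(X)\le\Lambda\,\mathbb EX$.

### 2.3 Imported facts

**(F1)** For $m$ independent observations in $[0,1]$, empirical $\operatorname{CVaR}_\tau$ has sensitivity at most $1/(m\tau)$. For $u\ge1$, its error exceeds $C\sqrt{u/(m\tau)}$ with probability at most $4e^{-u}$ (Mansouri, 2026, Lemmas 3.1 and 4.1; see also Brown, 2007).

**(F2)** Concave $2$-Lipschitz functions from $[0,1]$ to $[0,1]$ have $\eta$-packing number at most $\exp(C/\sqrt\eta)$ in the uniform norm (Bronshtein, 1976).

**(F3)** There are at least $e^{k/8}$ vectors in $\{\pm1\}^k$ with pairwise inner products at most $k/2$. This follows from greedy selection and Hoeffding's inequality.

## 3 Sensitivity and learning under one risk measure

Fix $\rho$ and $\zeta\in(0,1]$, and set
$$
N=\frac n{2L^5},\qquad t_0=\frac{\sqrt{d/\zeta}}{N},\qquad \psi=r(N)+\varphi(t_0).
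$$
The goal is excess risk $O(\psi)$. This is trivial if $t_0\ge1$, so assume $t_0<1$. Then $N>1$ and $t_0\ge1/N$. The learner uses $L$ blocks of size $m=\lfloor n/L\rfloor\ge L^4N$.

### 3.1 Rounding the levels

Replace each level $\tau$ by $k(\tau)/m$, where $k(\tau)=\lceil m\max\{\tau,t_0\}\rceil$, and call the resulting risk measure $\rho^+$. Put
$$
\Lambda=\frac{\varphi(t_0)}{t_0},\qquad T_k(X)=\min_\eta\Big\{\frac km\eta+\mathbb E(X-\eta)_+\Big\}\quad(1\le k\le m).
$$
To each $\mu\in\mathcal M$ associate the vector with entries $\nu_k=\frac m{k\Lambda}\,\mu\{\tau:k(\tau)=k\}$. Let $\mathcal N\subset\mathbb R_+^m$ be the closed convex hull of these vectors. Then
$$
\rho^+(X)=\Lambda\max_{\nu\in\mathcal N}\sum_k\nu_kT_k(X).
$$
The distortion belonging to $\nu$ is $g_\nu(s)=\Lambda\sum_k\nu_k\min\{s,k/m\}$.

**Lemma 3.1 (Rounded risk).** *For $X\in[0,1]$, $0\le\rho(X)-\rho^+(X)\le\varphi(t_0)$. For all $\nu\in\mathcal N$ and $s\in[0,1]$,*
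$$
\|\nu\|_1\le1,\qquad g_\nu(s)\le\frac{\psi\sqrt{ms}}{L^2},\qquad \omega_\nu:=\Lambda\sum_k\nu_k\frac{\sqrt k}m\le\frac{3\psi}L .
$$

*Proof.* For $\tau\le\tau'$ and a nonnegative variable, $\operatorname{CVaR}_\tau\ge\operatorname{CVaR}_{\tau'}\ge(\tau/\tau')\operatorname{CVaR}_\tau$. Since $1/m\le t_0$, rounding lowers $\operatorname{CVaR}_\tau(X)$ by at most $\min\{1,t_0/\tau\}$. Integration proves the first claim. Also
$$
\Lambda\|\nu\|_1\le\sup_\mu\int\frac{\mu(d\tau)}{\max\{\tau,t_0\}}=\frac{\varphi(t_0)}{t_0}=\Lambda .
$$

For $s\ge t_0$, $g_\nu(s)\le\varphi(s)\le r(N)\sqrt{Ns}$. For $s<t_0$,
$$g_\nu(s)\le\Lambda s\le r(N)\sqrt{Nt_0}\,s/t_0\le r(N)\sqrt{Ns}.$$
The bound on $g_\nu$ now follows from $N\le m/L^4$.

Finally, put $\pi_k=\Lambda\nu_kk/m$, so that $\omega_\nu=\sum_k\pi_k/\sqrt k$. For $b\le m$, one has $\sum_{k\le b}\pi_k\le g_\nu(b/m)\le\psi\sqrt b/L^2$. Each of the at most $L+1$ dyadic ranges of $k$ therefore contributes at most $\sqrt2\,\psi/L^2$ to $\omega_\nu$. ∎

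### 3.2 One regularized step

Fix a center $w_c\in W$, a parameter $\lambda\ge\psi$, and $\beta=\psi/L^2$. On a block of $m$ records, the empirical value $\widehat T_k(w)$ of $T_k(\ell(w;Z))$ is $1/m$ times the sum of the $k$ largest losses. Let $(\widehat w,\widehat\nu)$ be the saddle point on $W\times\mathcal N$ of
$$
\Phi(w,\nu)=\Lambda\sum_k\nu_k\widehat T_k(w)+\frac\lambda2\|w-w_c\|^2-\beta\sum_k\nu_k\log\nu_k .
$$
Because $\|\nu\|_1\le1$, the entropy term lies in $[0,2\beta L]$ and is $\beta$-strongly concave in $\|\cdot\|_1$.

**Lemma 3.2 (One-record sensitivity).** *Replacing one record moves $\widehat w$ by at most $\Delta_\lambda$, where $\Delta_\lambda^2=5\Lambda^2/(m^2\lambda\beta)$.*

*Proof.* Let $z,z'$ be the differing records, and mark the second sample by primes. Let $y_k(w)$ be the $k$th largest loss among the common records, with $y_m=0$. Then
$$
\widehat T_k(w)-\widehat T_k'(w)=\frac{\max\{\ell(w;z),y_k(w)\}-\max\{\ell(w;z'),y_k(w)\}}m .
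$$
Order statistics of $1$-Lipschitz functions are $1$-Lipschitz. Hence this difference is $(2/m)$-Lipschitz and has absolute value at most $1/m$.

Put $Q=\lambda\|\widehat w-\widehat w'\|^2+\beta\|\widehat\nu-\widehat\nu'\|_1^2$. By strong convexity and concavity, both $\Phi(\widehat w',\widehat\nu)-\Phi(\widehat w,\widehat\nu')$ and $\Phi'(\widehat w,\widehat\nu')-\Phi'(\widehat w',\widehat\nu)$ are at least $Q/2$. Adding them gives
$$
Q\le\frac\Lambda m\big(2\|\widehat w-\widehat w'\|+\|\widehat\nu-\widehat\nu'\|_1\big)\le\frac\Lambda m\sqrt{\Big(\frac4\lambda+\frac1\beta\Big)Q}.
$$
Since $\beta\le\lambda$, it follows that $Q\le5\Lambda^2/(m^2\beta)$. ∎

**Lemma 3.3 (Distance to the population solution).** *Let $w^\circ$ minimize $F(w)=\rho_P^+(w)+\frac\lambda2\|w-w_c\|^2$ over $W$. Then $\lambda\,\mathbb E\|\widehat w-w^\circ\|^2\le22\psi/L$.*

*Proof.* Let $P_m$ be the empirical distribution and $\widehat F$ the empirical version of $F$. The function $\max_\nu\Phi(\cdot,\nu)$ is $\lambda$-strongly convex and lies between $\widehat F$ and $\widehat F+2\beta L$. Thus
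$$
\frac\lambda2\|\widehat w-w^\circ\|^2\le2\beta L+\widehat F(w^\circ)-\min_W\widehat F. \tag{4}
$$

*The value at $w^\circ$.* For $s>0$, concavity and Lemma 3.1 give
$$
\sup_\nu\,[g_\nu(s')-g_\nu(s)]\le\sup_\nu\frac{g_\nu(s)}s|s'-s|\le\frac\psi{L^2}\sqrt{\frac ms}\,|s'-s| .
$$
Take $s$ and $s'$ to be the population and empirical probabilities of $\{\ell(w^\circ;Z)>x\}$. Then $\mathbb E|s'-s|\le\sqrt{s/m}$, and $s'=0$ almost surely if $s=0$. Integrating over $x$ as in (1) yields
$$\mathbb E\widehat F(w^\circ)\le F(w^\circ)+\psi/L^2.$$

*The empirical minimum.* Choose $\nu$ so that $(w^\circ,\nu)$ is a saddle point of the population problem without entropy. Let $\eta_k^\circ\in[0,1]$ attain $T_k(\ell(w^\circ;Z))$. Then $(w^\circ,\eta^\circ)$ minimizes
$$
J(w,\eta)=\Lambda\sum_k\nu_k\Big[\frac km\eta_k+P(\ell(w;\cdot)-\eta_k)_+\Big]+\frac\lambda2\|w-w_c\|^2
$$
over $W\times\mathbb R^m$, and the minimum equals $F(w^\circ)$.

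Extend each loss to a convex $1$-Lipschitz function on $\mathbb R^d$. Subdifferentiation commutes with expectation for finite convex integrands (Bertsekas, 1973). Hence there are measurable subgradients $(u_k(z),-s_k(z))$ of $(\ell(w;z)-\eta_k)_+$ at $(w^\circ,\eta_k^\circ)$ that certify optimality. They satisfy $\|u_k\|\le s_k\le1$, $Ps_k=k/m$ whenever $\nu_k>0$, and
$$
\Big\langle\Lambda\sum_k\nu_kPu_k+\lambda(w^\circ-w_c),\,w-w^\circ\Big\rangle\ge0\qquad(w\in W).
$$
Put $\xi=\Lambda\sum_k\nu_k(P_m-P)u_k$. For $w\in W$ and $\eta\in[0,1]^m$, the subgradient inequality shows that the empirical version of $J$ obeys
$$
\widehat J(w,\eta)\ge\widehat J(w^\circ,\eta^\circ)+\langle\xi,w-w^\circ\rangle+\frac\lambda2\|w-w^\circ\|^2-\Lambda\sum_k\nu_k|(P_m-P)s_k| .
$$
When $\nu_k>0$, both $(P_m-P)u_k$ and $(P_m-P)s_k$ have root mean square at most $\sqrt{Ps_k/m}=\sqrt k/m$. By Minkowski's inequality, $\mathbb E\|\xi\|^2\le\omega_\nu^2$. Since $\widehat F(w)\ge\min_{\eta\in[0,1]^m}\widehat J(w,\eta)$,
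$$
\mathbb E\min_W\widehat F\ge F(w^\circ)-\frac{\omega_\nu^2}{2\lambda}-\omega_\nu .
$$
The expectation of the right side of (4) is therefore at most $(2+1+\frac92+3)\psi/L\le11\psi/L$. ∎

### 3.3 The private learner

**Theorem 3.4 (Upper bound for one risk measure).** *For each $\zeta\in(0,1]$, there is a $\zeta$-zCDP learner with expected excess risk at most*
$$35\Big[r(N)+\varphi\big(\sqrt{d/\zeta}/N\big)\Big],\qquad N=n/(2L^5).$$

*Proof.* Start from any $w_0\in W$. In phase $j=1,\dots,L$, compute $\widehat w$ on block $j$ with center $w_{j-1}$ and $\lambda_j=2^j\psi$. Add $N(0,\Delta_{\lambda_j}^2I/(2\zeta))$, project onto $W$, and call the result $w_j$. Output $w_L$. The blocks are disjoint, so privacy follows from Lemma 3.2.

Since $\Lambda\sqrt{d/\zeta}/m=\varphi(t_0)N/m\le\psi/L^4$, the noise in phase $j$ has mean square norm at most $5\psi/(2L^6\lambda_j)$. Let $w_j^\circ$ be the population solution of that phase. Lemma 3.3, applied conditionally on $w_{j-1}$, gives
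$$\lambda_j\,\mathbb E\|w_j-w_j^\circ\|^2\le25\psi/L.$$

Let $w_0^\circ$ minimize $\rho_P^+$. By the definition of $w_j^\circ$,
$$
\rho_P^+(w_j^\circ)\le\rho_P^+(w_{j-1}^\circ)+\frac{\lambda_j}2\|w_{j-1}^\circ-w_{j-1}\|^2 .
$$
The first increment is at most $4\psi$, and the others total at most $25\psi$ in expectation. The function $\rho_P^+$ is $1$-Lipschitz, and $\mathbb E\|w_L-w_L^\circ\|\le5/\sqrt n\le5\psi$. Returning from $\rho^+$ to $\rho$ costs at most $\psi$. ∎

## 4 Lower bounds for one risk measure

### 4.1 Rare informative records

**Lemma 4.1 (Change of distribution).** *Let $f\in[0,1]$ be a function of an $(\varepsilon,\delta)$-DP output. Then*
$$|\mathbb E_{P^n}f-\mathbb E_{Q^n}f|\le n(2\varepsilon+\delta)\,d_{\rm TV}(P,Q).$$

*Proof.* With the other records fixed, the expectation of $f$ varies by at most $e^\varepsilon-1+\delta\le2\varepsilon+\delta$ as one record changes. Switch the records from $P$ to $Q$ one at a time. ∎

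For $\theta\in[-1,1]^D$ and $t\in(0,1]$, let $P_{\theta,t}$ be the law of the following record $(U,x)$. The variable $U$ is uniform on $(0,1)$. If $U\le t$, the record is *informative*, and $x\in\{\pm1\}^D$ has independent coordinates with mean vector $\theta$. Otherwise $x=\bot$.

**Lemma 4.2 (Fingerprinting).** *Let $\theta$ be uniform on $[-1,1]^D$. If an $(\varepsilon,\delta)$-DP algorithm on $n$ records from $P_{\theta,t}$ outputs $y$ with $\|y\|\le1$, then*
$$\mathbb E\langle\theta,y\rangle/\sqrt D\le nt\,(\varepsilon/\sqrt D+2\delta).$$

*Proof.* Condition on $U_1,\dots,U_n$. Differentiating the likelihood gives
$$
(1-\theta_l^2)\,\partial_l\,\mathbb E[y_l\mid\theta]=\mathbb E\Big[y_l\sum_{i:U_i\le t}(x_{il}-\theta_l)\,\Big|\,\theta\Big].
$$
Integrate by parts in $\theta_l$ and sum over $l$. This yields $2\,\mathbb E\langle\theta,y\rangle=\sum_{i:U_i\le t}\mathbb EY_i$, where $Y_i=\langle y,x_i-\theta\rangle$.

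Define $Y_i'$ in the same way, but with $y$ computed after replacing record $i$ by a fixed record. Given $\theta$, that output is independent of $x_i$. Hence $\mathbb EY_i'=0$ and $\mathbb E|Y_i'|\le1$. Both variables are bounded by $2\sqrt D$ in absolute value. Applying privacy to their positive and negative parts gives
$$
\mathbb EY_i\le e^\varepsilon\,\mathbb E(Y_i')_+-e^{-\varepsilon}\,\mathbb E(Y_i')_-+4\delta\sqrt D\le2\varepsilon+4\delta\sqrt D .
$$
The expected number of informative records is $nt$. ∎

For $x\in\{\pm1\}^p$ and $\|y\|\le1$, define
$$
h(y;x)=\Big(\frac16-\frac{\langle x,y\rangle}{\sqrt p}\Big)_+\in\Big[0,\frac76\Big],\qquad y_\theta=\frac\theta{\sqrt p}.
$$
Let $\theta$ be uniform on $[-1,1]^p$, and let $x$ have independent coordinates with mean $\theta$. Then $\langle x,\theta\rangle/p$ has mean $1/3$ and variance at most $1/(3p)$. The inequalities of Chebyshev and Jensen give
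$$
\mathbb P\big(h(y_\theta;x)>0\big)\le\frac{12}p,\qquad \mathbb E[h(y;x)\mid\theta]\ge\frac16-\frac{\langle\theta,y\rangle}{\sqrt p}\quad\text{for fixed }y. \tag{5}
$$

### 4.2 The two lower bounds

**Theorem 4.3 (Privacy term).** $\mathfrak M(\{\rho\})\ge c\,\varphi(1/n_\varepsilon)$.

*Proof.* First let $d\ge1000$. Take $p=D=d$, $t=\min\{1,1/n_\varepsilon\}/1000$, and $W$ the unit ball. The loss is $h/2$ on informative records and zero otherwise.

Obtain $\widetilde P_\theta$ from $P_{\theta,t}$ by replacing $x$ with $\bot$ whenever $h(y_\theta;x)>0$. The optimal risk under $\widetilde P_\theta$ is zero. By (5), the two laws are within total variation $12t/d$ on average over $\theta$. For the output $y$ on a sample from $\widetilde P_\theta$, Lemmas 4.1 and 4.2 give
$$
\mathbb E\frac{\langle\theta,y\rangle}{\sqrt d}\le nt\Big(\frac\varepsilon{\sqrt d}+2\delta\Big)+\frac{24nt(2\varepsilon+\delta)}d\le\frac1{24}.
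$$
By (5), the expected mean loss of $y$ is at least $\frac t2(\frac16-\frac1{24}-\frac{14}d)\ge t/20$.

If $X\in[0,1]$ and $\mathbb P(X>0)\le t$, then (1) and concavity give $\rho(X)\ge\varphi(t)\,\mathbb EX/t$. The expected excess risk is therefore at least $\varphi(t)/20$.

For $d<1000$, take $W=[-1,1]$ and $t=\min\{1,1/(\varepsilon n)\}/10$. Under $P_\pm$, the loss is $(1\mp w)/2$ with probability $t$ and zero otherwise. Both optimal risks vanish. By Lemma 4.1, the two expectations of $(1+w)/2$ differ by at most $1/2$. Hence one of the two expected risks is at least $\varphi(t)/4$.

In both cases, (2) completes the proof. ∎

**Theorem 4.4 (Statistical term).** *Even without privacy, the minimax excess risk is at least $c\,r(n)$.*

*Proof.* Fix $t\in(0,1]$, and put
$$I=\big\lceil4\sqrt n\arcsin\sqrt t\,\big\rceil\le8\max\{1,\sqrt{nt}\},\qquad u=\arcsin(\sqrt t)/I .$$
The probabilities $\sin^2(iu)$, for $0\le i\le I$, run from $0$ to $t$. Some consecutive pair $p_-<p_+$ therefore has $\Delta=\varphi(p_+)-\varphi(p_-)\ge\varphi(t)/I$. The corresponding $n$-fold Bernoulli laws have Hellinger affinity $\cos^nu\ge31/32$, so their total variation distance is at most $1/4$.

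Let $\bar\varphi$ be the average of $\varphi(p_-)$ and $\varphi(p_+)$. For $b\in\{0,1\}$ and $w\in[-1,1]$, set
$$\ell(w;b)=\tfrac14+\tfrac b2+\tfrac w4(b-\bar\varphi).$$
This is increasing in $b$, so its risk under Bernoulli$(p)$ is obtained by substituting $\varphi(p)$ for $b$. The excess risk under $p_\pm$ equals $\Delta(1\pm w)/8$. The two expectations sum to at least $3\Delta/16$. ∎

**Theorem 4.5 (Complete rate for one risk measure).** *For every law-invariant coherent $\rho$,*
$$
c\Big[r(n)+\varphi\Big(\frac1{n_\varepsilon}\Big)\Big]\le\mathfrak M(\{\rho\})\le C\Big[r\Big(\frac n{2L^5}\Big)+\varphi\Big(\frac{8L^5\sqrt{\log(1/\delta)}}{n_\varepsilon}\Big)\Big].
$$
*In particular, $\mathfrak M(\{\rho\})=\widetilde\Theta\big(r(n)+\varphi(1/n_\varepsilon)\big)$.*

*Proof.* Combine Theorems 4.3 and 4.4 with Theorem 3.4 at $\zeta=\zeta_0$, and use (2). ∎

Appendix A evaluates this rate for the first four rows of the table. For slowly decaying profiles, such as that of a Kullback–Leibler ball, it matters that the logarithms appear inside $r$ and $\varphi$.

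## 5 Menu embedding and lower bounds for families

A menu is a list of loss distributions in which each risk measure prefers its own entry by a margin.

**Definition 5.1 (Menu).** Let $\gamma\in(0,1]$. A *$(\gamma,k)$-menu* for spectra $q_1,\dots,q_K$ consists of points $s_1,\dots,s_K$ in the unit ball of $\mathbb R^k$ and functions
$$X_s(u)=A(u)+\langle B(u),s\rangle,\qquad 0\le A(u)\le1,\quad\|B(u)\|\le1,$$
such that each $X_{s_j}$ is nonincreasing on $(0,1)$ and
$$\int_0^1q_j\,(X_{s_i}-X_{s_j})\ge\gamma\qquad\text{for all }i\ne j.$$

**Theorem 5.2 (Menu embedding).** *Let spectral risks $\rho_1,\dots,\rho_K$ have a $(\gamma,k)$-menu. Let $\Lambda\ge1$ and $t=\gamma/(6\Lambda)$. Suppose that $q_j\le\Lambda$ and $\int_0^tq_j\ge\Lambda t/2$ for all $j$. If*
$$d\ge C_0(k+\log(2K))\qquad\text{and}\qquad n_\varepsilon\gamma\le\Lambda\sqrt K/10,$$
*then $\mathfrak M(\{\rho_1,\dots,\rho_K\})\ge\gamma/1250$. The bound holds even for the average of the $K$ expected excess risks.*

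*Proof.* **The instance.** By (F3), there are unit vectors $z_1,\dots,z_K\in\mathbb R^{k'}$, with $k'=O(\log(2K))$, such that $\langle z_i,z_j\rangle\le1/2$ for $i\ne j$. For large $C_0$, the remaining dimension $p=d-k-k'$ is at least $\max\{d/2,1000\}$. Write $w=(s,z,y)$, with the three parts in the unit balls of $\mathbb R^k$, $\mathbb R^{k'}$ and $\mathbb R^p$.

Draw $\theta=(\theta^1,\dots,\theta^K)$ uniformly from $[-1,1]^{Kp}$, and draw records from $P_{\theta,t}$. An informative record contains $K$ sign vectors $x^1,\dots,x^K$. Define
$$
H(s,z)=\min_{\pi}\Big\{\Big\|s-\sum_i\pi_is_i\Big\|+\frac\gamma2\Big\|z-\sum_i\pi_iz_i\Big\|\Big\},
$$
where $\pi$ ranges over probability vectors. Also define
$$
f(z,y;x)=\max_i\Big(\frac16-\frac{\langle x^i,y\rangle}{\sqrt p}-3\big(1-\langle z,z_i\rangle\big)\Big)_+,\qquad f(z,y;\bot)=0 .
$$
The loss is
$$\ell_0(w;U,x)=1+X_s(U)+H(s,z)+f(z,y;x).$$
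The risk measure selects $s$, the penalty $H$ ties $z$ to that selection, and $z$ determines which vector $x^i$ is tested against $y$.

The function $H$ is a partial minimum of a jointly convex function, so $\ell_0$ is convex. It takes values in $[0,8]$ and is $5$-Lipschitz. Halving the domain and dividing the loss by ten gives an admissible instance. It therefore suffices to prove the bound $\gamma/125$ for $\ell_0$.

**Risk of an arbitrary model.** Put $v_j=\int q_jX_{s_j}$ and $G_j=\int_0^tq_j\in[\gamma/12,\gamma/6]$. Let $\pi$ attain $H(s,z)$, and put $\bar z=\sum_i\pi_iz_i$. The map $s\mapsto\int q_jX_s$ is affine and $1$-Lipschitz, and $\|\bar z-z_j\|\le2(1-\pi_j)$. Hence
$$
\int q_jX_s+H(s,z)\ge v_j+\gamma(1-\pi_j)+\frac\gamma2\|z-\bar z\|\ge v_j+\frac\gamma2\|z-z_j\| .
$$
On informative records, $f(z,y;x)\ge h(y;x^j)-3\|z-z_j\|$. Since $3G_j\le\gamma/2$, inequality (3) gives, for every $w$,
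$$
\rho_j(\ell_0(w))\ge1+v_j+\frac\gamma{12}\,\mathbb E[h(y;x^j)\mid\theta]. \tag{6}
$$

**Risk of a comparator.** At $w_j^*=(s_j,z_j,y_{\theta^j})$, the penalty $H$ vanishes. Every term of $f$ with $i\ne j$ also vanishes, because $7/6-3/2<0$. Subadditivity, the equality case of (3), and $q_j\le\Lambda$ give
$$
\rho_j(\ell_0(w_j^*))\le1+v_j+\frac\gamma6\,\mathbb E[h(y_{\theta^j};x^j)\mid\theta]. \tag{7}
$$

**Fingerprinting the release.** Let $y_j$ be the last part of the model released for $\rho_j$. The vector $(y_1,\dots,y_K)/\sqrt K$ is private and has norm at most one. Lemma 4.2 with $D=Kp$ gives
$$
\frac1K\sum_j\mathbb E\frac{\langle\theta^j,y_j\rangle}{\sqrt p}\le\frac{\sqrt2\,n_\varepsilon\gamma}{6\Lambda\sqrt K}+2n\delta\le\frac1{24}.
$$
Subtract (7) from (6), average over $j$ and $\theta$, and apply (5). The average excess risk is at least
$$\frac\gamma{12}\Big(\frac16-\frac1{24}\Big)-\frac\gamma6\cdot\frac{14}p\ge\frac\gamma{125}.\qquad∎$$

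## 6 The private CVaR curve

Fix $\tau\in(0,1/2]$, and let $\mathcal C_\tau=\{\operatorname{CVaR}_{\tau'}:\tau\le\tau'\le1\}$.

### 6.1 Lower bound

**Theorem 6.1 (Lower bound for the curve).** *If $d\ge C\log n$, then $\mathfrak M(\mathcal C_\tau)\ge c\min\{1,(n_\varepsilon\tau)^{-4/5}\}$.*

*Proof.* Let $K=\lceil(2n_\varepsilon\tau)^{2/5}\rceil$ and $\sigma_j=j/K$ for $1\le j\le K$. Let $q_j$ be the uniform density on $(0,\tau(1+\sigma_j))$, which is the spectrum of CVaR at that level. Set $s_j=(\sigma_j^2,\sigma_j)/2$, and for $s=(s^{(1)},s^{(2)})$ define
$$
X_s(u)=\begin{cases}\frac12+\frac12s^{(1)},&u\le\tau,\\ \frac12-s^{(2)},&\tau<u\le2\tau,\\0,&u>2\tau.\end{cases}
$$
Each $X_{s_j}$ is nonincreasing, and
$$
\int q_jX_{s_i}=\frac12+\frac{\sigma_i^2-2\sigma_i\sigma_j}{4(1+\sigma_j)},\qquad
\int q_j(X_{s_i}-X_{s_j})=\frac{(\sigma_i-\sigma_j)^2}{4(1+\sigma_j)} .
$$
This is a $(\gamma,2)$-menu with $\gamma=1/(8K^2)$. With $\Lambda=1/\tau$, every $q_j$ lies in $[\Lambda/2,\Lambda]$ on $(0,\tau]$. The choice of $K$ gives $n_\varepsilon\gamma\le\Lambda\sqrt K/16$ and $\log(2K)=O(\log n)$. Apply Theorem 5.2. ∎

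### 6.2 Upper bound

Parametrize the curve by the inverse level $\Lambda\ge1$:
$$R_\Lambda(w)=\min_\eta\{\eta+\Lambda\,\mathbb E(\ell(w;Z)-\eta)_+\},\qquad V(\Lambda)=\min_wR_\Lambda(w).$$
Both functions are concave and nondecreasing in $\Lambda$, with values in $[0,1]$. The ratio $V(\Lambda)/\Lambda$ is nonincreasing. Define the *curvature* of a cell $[\Lambda-\Delta,\Lambda]\subset[1,\infty)$ as
$$\kappa=2V(\Lambda)-V(\Lambda-\Delta)-V(\Lambda+\Delta)\ge0.$$

**Lemma 6.2 (Cells of small curvature).**

*(a) If $R_\Lambda(w)\le V(\Lambda)+\alpha$, then $w$ has excess risk at most $\kappa+2\alpha$ throughout the cell.*

*(b) If $[2^i,2^{i+1}]$ is divided into $2^b$ equal cells, their curvatures sum to at most $2^{-b}$.*

*Proof.* For $x\in[0,1]$, concavity gives
$$
R_{\Lambda-x\Delta}(w)\le(1+x)R_\Lambda(w)-xR_{\Lambda+\Delta}(w)\le(1+x)(V(\Lambda)+\alpha)-xV(\Lambda+\Delta),
$$
$$
V(\Lambda-x\Delta)\ge(1-x)V(\Lambda)+xV(\Lambda-\Delta).
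$$
Subtraction proves (a). In (b), $\Delta=2^{i-b}$, and the sum telescopes to at most $V(2^i+\Delta)-V(2^i)\le\Delta/2^i$. ∎

**Theorem 6.3 (Upper bound for the curve).** *For every $d$,*
$$\mathfrak M(\mathcal C_\tau)=\widetilde O\big((n\tau)^{-1/2}+(n_\varepsilon\tau)^{-4/5}\big).$$

*Proof.* Put $\alpha=A\,[(n\tau)^{-1/2}+(n_\varepsilon\tau)^{-4/5}]$, where $A$ is a sufficiently large power of $\log(n/\delta)$. The claim is trivial unless $\alpha<1$, which implies $\tau>1/n$. Let $I=\lceil\log_2(1/\tau)\rceil\le L$ and $K=\lceil27I/\sqrt\alpha\rceil$.

**One query.** Split the sample in half, and split the first half into $J=4L$ blocks. A query at $\Lambda\in[1,3/\tau]$ has three steps.

1. Run Theorem 3.4 for $\operatorname{CVaR}_{1/\Lambda}$ on each block, with parameter $\zeta_0/K$.
2. Evaluate the $J$ candidates on the second half. Release their empirical risks by the Gaussian mechanism with parameter $\zeta_0/K$, using the sensitivity in (F1).
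3. Return the candidate $w_\Lambda$ with the smallest released value, together with that value $v_\Lambda$.

Each query is $(\zeta_0/K)$-zCDP. By Markov's inequality, with probability at least $1-2^{-J}$ some candidate has excess risk at most twice the bound of Theorem 3.4. Combine this with (F1) and Gaussian tail bounds. With probability at least $1-n^{-3}$, the best candidate's excess risk and all $J$ evaluation errors are
$$
\widetilde O\Big(\frac1{\sqrt{n\tau}}+\frac{\alpha^{-1/4}}{n_\varepsilon\tau}\Big)=\widetilde O(\alpha/A).
$$
The hidden factor does not depend on $A$, so these errors are at most $\alpha/4$. In that event,
$$
R_\Lambda(w_\Lambda)\le V(\Lambda)+\alpha,\qquad|v_\Lambda-V(\Lambda)|\le\alpha. \tag{8}
$$

**Choosing the queries.** Begin with the cells $[2^i,2^{i+1}]$ for $0\le i<I$. Estimate the curvature of each cell by three queries, reusing earlier answers. Bisect the cell if the estimate exceeds $5\alpha$ and its depth is less than $\lceil\log_2(1/\alpha)\rceil$. Otherwise assign the model at its right endpoint to the whole cell. If more than $K$ queries would be needed, stop and output a fixed model for all levels. By composition, the procedure is $\zeta_0$-zCDP.

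**Accuracy.** All possible queries belong to a fixed set of at most $5I/\alpha$ values. Assign the randomness for each value in advance. A union bound shows that (8) holds for all of them, except with probability $5In^{-3}/\alpha=O(\alpha)$.

On this event, every bisected cell has curvature greater than $\alpha$. By Lemma 6.2(b), each initial cell undergoes at most
$$\sum_{b\ge0}\min\{2^b,\,2^{-b}/\alpha\}\le4/\sqrt\alpha$$
bisections. At most $9I/\sqrt\alpha$ cells are visited, so $K$ queries suffice.

Every final cell has curvature at most $9\alpha$. This follows from (8) if the estimate was small, and from Lemma 6.2(b) at the maximum depth. Lemma 6.2(a) then bounds the excess risk by $11\alpha$ at all levels simultaneously. On the failure event, the excess risk is at most one. ∎

**Theorem 6.4 (Complete rate for the CVaR curve).** *If $\tau\le1/2$ and $d\ge C\log n$, then*
$$
\mathfrak M(\mathcal C_\tau)=\widetilde\Theta\left(\min\left\{1,\ \frac1{\sqrt{n\tau}}+\Big(\frac{\sqrt d}{\varepsilon n\tau}\Big)^{4/5}\right\}\right).
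$$

*Proof.* Combine Theorems 6.1 and 6.3 with Theorem 4.4 for $\operatorname{CVaR}_\tau$. ∎

## 7 Arbitrary families of bounded spectral risks

Let $\mathcal S$ be the set of spectral risks with $q\le2$. For $\mathcal R\subseteq\mathcal S$, let $M(\eta)$ be the largest number of members whose distortions are pairwise more than $\eta$ apart in the uniform norm.

Without privacy, all of $\mathcal S$ can be served with error $O(\sqrt{d\log n/n})$. Indeed, the empirical means of $(\ell(w;\cdot)-\eta)_+$ converge at that rate uniformly in $(w,\eta)$, and $\int\tau^{-1}\mu(d\tau)=q(0+)\le2$. With privacy, the size of the family becomes decisive.

**Theorem 7.1 (Packing bounds).** *Let $\mathcal R\subseteq\mathcal S$ be nonempty and $\eta\in(0,1]$.*

*(a) $\mathfrak M(\mathcal R)\le2\eta+M(\eta)^{3/2}\,\widetilde O(n^{-1/2}+n_\varepsilon^{-1})$.*

*(b) If $d\ge C/\eta$ and $n_\varepsilon\le\sqrt{M(\eta)}$, then $\mathfrak M(\mathcal R)\ge c\eta^3$.*

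*Proof.* Let $g_1,\dots,g_K$ be a largest packing, so that $K=M(\eta)$.

(a) Run Theorem 3.4 for each $g_j$ with parameter $\zeta_0/K$. Since $\varphi(t)\le2t$, each expected excess risk is $\widetilde O(n^{-1/2}+\sqrt K/n_\varepsilon)$. The expected maximum is at most the sum. By maximality of the packing and (1), every member of $\mathcal R$ is uniformly within $\eta$ of one of these risks. Using the corresponding model adds at most $2\eta$.

(b) Divide $[0,1]$ into $k=\lceil8/\eta\rceil$ equal cells, and let $\bar g_j$ be the cellwise average of $g_j$. For $i\ne j$, the difference $g_i-g_j$ is $2$-Lipschitz. It therefore has constant sign and magnitude at least $\eta/2$ on an interval of length $\eta/4$. That interval contains a cell, so
$$\|\bar g_i-\bar g_j\|_{L^2}^2\ge\eta^2/(4k)\ge\eta^3/36.$$

The menu comes from the quadratic scoring rule for distribution functions (Gneiting and Raftery, 2007). Identify the cellwise constant functions isometrically with $\mathbb R^k$. For a scalar $s^{(0)}$ and such a function $s^{(1)}$, put
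$$
X_s(u)=\frac{1-u}4+\frac{s^{(0)}}4-\frac12\int_u^1s^{(1)},\qquad s_j=\tfrac12\big(\|\bar g_j\|_{L^2}^2,\ \bar g_j\big).
$$
The norm conditions of Definition 5.1 hold. Each $X_{s_j}$ has derivative $(\bar g_j-1)/4\le0$. By Fubini's theorem,
$$\int_0^1q_j(u)\Big(\int_u^1\bar g_i\Big)du=\int_0^1g_j\bar g_i=\langle\bar g_j,\bar g_i\rangle.$$
Consequently,
$$
\int q_j(X_{s_i}-X_{s_j})=\tfrac18\|\bar g_i-\bar g_j\|_{L^2}^2\ge\eta^3/288 .
$$
Apply Theorem 5.2 with $\gamma=\eta^3/288$ and $\Lambda=2$. Every spectrum satisfies $\int_0^tq\ge t$, and the dimension condition follows from (F2). ∎

Call $\mathcal R$ *polynomially learnable under privacy* if, with $\delta=n^{-2}$, one has $\mathfrak M(\mathcal R)\le\alpha$ whenever $n$ exceeds a fixed polynomial in $d$, $1/\alpha$ and $1/\varepsilon$.

**Corollary 7.2 (Characterization).** *A nonempty family $\mathcal R\subseteq\mathcal S$ is polynomially learnable under privacy if and only if $M(\eta)$ is bounded by a polynomial in $1/\eta$.*

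*Proof.* Sufficiency follows from part (a) with $\eta=\alpha/4$. For necessity, take $\varepsilon=1$, $d=\lceil C/\eta\rceil$ and $\alpha=c\eta^3/2$. Some $n\ge1000$ that is polynomial in $1/\eta$ achieves error $\alpha$. Part (b) then forces $M(\eta)<n^2$. ∎

**Theorem 7.3 (Complete rate for all bounded spectral risks).** *If $d\ge C\log n$ and $n_\varepsilon\ge\log^C(n/\delta)$, then*
$$\mathfrak M(\mathcal S)=\Theta\big(1/\log^2n_\varepsilon\big).$$

*Proof.* By (F2), some $\eta=O(1/\log^2n_\varepsilon)$ has $M(\eta)\le n_\varepsilon^{1/6}$. Since $n\ge n_\varepsilon$, Theorem 7.1(a) gives the upper bound $2\eta+\widetilde O(n_\varepsilon^{-1/4})=O(1/\log^2n_\varepsilon)$.

For the lower bound, let $k=\lceil16\log n_\varepsilon\rceil$. Divide $(1/2,1)$ into equal cells $I_1,\dots,I_k$, ordered from left to right, and put $c_l=k-l+\frac12$. For $v\in\{\pm1\}^k$, define
$$
\widetilde q_v(u)=\begin{cases}k,&u\le\frac12,\\ c_l+v_l/2,&u\in I_l,\end{cases}
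\qquad
X_v(u)=\begin{cases}1+\dfrac{\sum_lc_lv_l}{4k^3},&u\le\frac12,\\[2mm] \dfrac{c_l-v_l/2}{2k},&u\in I_l.\end{cases}
$$
Both functions are nonnegative and nonincreasing. The mass $Z_v=\int\widetilde q_v$ lies in $[k/2,k]$, so $q_v=\widetilde q_v/Z_v$ is a spectrum bounded by two. As a function of $s=v/\sqrt k$, $X_v$ has the affine form required in Definition 5.1.

In $\int\widetilde q_vX_{v'}$, the terms that depend on $v'$ are
$$
\frac{\sum_lc_lv_l'}{8k^2}-\frac{\sum_l(c_l+v_l/2)\,v_l'}{8k^2}=-\frac{\langle v,v'\rangle}{16k^2}.
$$
Restrict $v$ to a set of $K\ge e^{k/8}\ge n_\varepsilon^2$ vectors from (F3). For distinct $v,v'$ in this set,
$$\int q_v(X_{v'}-X_v)\ge\frac{k/2}{16k^2Z_v}\ge\frac1{32k^2}.$$
Since $K\le2^k$ and $k=O(\log n)$, Theorem 5.2 applies with $\Lambda=2$ and $\gamma=1/(32k^2)$. ∎

## 8 Discussion

Two quantities control the cost of privacy in these results. For one risk measure, it is the weight $\varphi(t)$ that the measure can place on an event of probability $t$. For a family, the number of different models that its members can demand also enters.

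This separates choosing a robustness level from postponing the choice. At accuracy $\alpha$, privacy requires about $\sqrt d/(\varepsilon\tau\alpha)$ records for one CVaR level and $\sqrt d/(\varepsilon\tau\alpha^{5/4})$ for the curve. For all bounded spectral risks, the number is exponential in $\alpha^{-1/2}$. The last lower bound also applies to every larger family, including all law-invariant coherent risk measures.

Several questions remain. The lower bounds for families use nonsmooth losses and records with about $Kd$ bits, so structured models may admit better rates. They also need logarithmic dimension, which leaves the CVaR curve open in fixed dimension. The polylogarithmic factors in Theorems 4.5 and 6.4 have not been optimized. Finally, the rate for serving all radii of a divergence ball is not determined here.

## 9 Conclusion

The private population rate of a law-invariant coherent risk measure can be read from its values on Bernoulli losses. Releasing models for many risk measures is harder, although they share one loss and one dataset. The privacy exponent falls from $1$ to $4/5$ for the CVaR curve, and convergence becomes logarithmic for all bounded spectral risks. Polynomial packing growth is the exact condition for a family of bounded spectral risks to have polynomial sample complexity.

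## Appendix A. Profiles of standard ambiguity sets

Let $E$ be an event of probability $t$, and let $Q$ denote a density ratio. The profile $\varphi(t)$ is the supremum of $\mathbb E[Q\mathbf 1_E]$ over the ambiguity set.

**CVaR.** Here $\varphi(t)=\min\{1,t/\tau\}$, so $r(n)=\min\{1,(n\tau)^{-1/2}\}$.

**Cressie–Read balls.** A ball of order $a>1$ has the form $\|Q\|_a\le1+b$ with $b>0$. The case $a=2$ is a $\chi^2$ ball. Put $e=(a-1)/a$. Hölder's inequality gives $\varphi(t)\le(1+b)t^e$. With $b'=\min\{1,b\}$, the density $Q=1-b't^e+b't^{-1/a}\mathbf 1_E$ is feasible, so $\varphi(t)\ge b't^e$. Hence $r(n)\asymp n^{-1/2}+n^{-e}$. The second term is absorbed by $n_\varepsilon^{-e}$.

**Kullback–Leibler balls.** A distribution giving $E$ probability $s$ has divergence at least $s\log(1/t)-\log2$. By convexity, the density $1-s+(s/t)\mathbf 1_E$ has divergence at most $s\log(1/t)$. At a fixed positive radius, it follows that $\varphi(t)\asymp1/(1+\log(1/t))$. Moreover,
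$$r(N)\le\varphi(N^{-1/2})+N^{-1/4}=O(1/\log N).$$
Both sides of Theorem 4.5 are therefore $\Theta(1/\log n_\varepsilon)$ when $n_\varepsilon\ge\log^C(n/\delta)$.
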